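# Traps and the exact recovery threshold of Bregman hard clustering in the node-attributed Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Communities of a weighted network with node attributes are often estimated by repeatedly moving each node to the block that explains it best. Bregman hard clustering is such a procedure. Simulations suggest that it reaches the information-theoretic threshold for exact recovery and that the choice of divergence matters little. This work determines its sharp threshold as a refinement procedure, for arbitrary smooth Bregman divergences. We assume a fixed number of blocks, logarithmic degrees, weights with exponential or lighter tails, and attributes with large deviations at speed $\log n$. Above the threshold, the algorithm recovers every label from every sufficiently accurate start. Below it, a start with a slowly vanishing fraction of independent errors keeps polynomially many errors forever.

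The threshold is the cost of the cheapest *trap*, a small tree of nodes that sustain each other's wrong labels. With the correct divergences and tails lighter than exponential, it equals the Chernoff–Hellinger threshold. With Gamma weights it can be worse by an arbitrary factor even for the correct divergences, and moving a bounded number of nodes jointly does not prevent this. For the correct divergences, clipping the weights restores the Chernoff–Hellinger threshold.

## 1 Introduction

Many networks carry three kinds of evidence about their communities: which edges are present, what they weigh, and which attributes the nodes have. The node-attributed Stochastic Block Model (SBM) describes all three. Dreveton, Fernandes and Figueiredo [7] expressed its exact recovery threshold through a Chernoff–Hellinger divergence. We write $I$ for this divergence in units of $n^{-1}\log n$, so that the threshold is $I=1$.

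The same article proposes *Bregman hard clustering*. This algorithm alternates between estimating block averages and reassigning all nodes, using one Bregman divergence for the weights and another for the attributes. No guarantee is proved for it. Its simulated success region is compared with the curve $I=1$, and further simulations show little sensitivity to the divergences [7, Figure 1 and Appendix C.1].

There is a natural reason to expect optimality. If $I>1$, each node can be classified from the true labels of the others, and a few wrong labels should hardly matter. This reasoning fails when weights have exponential tails. Some edges then have weights of order $\log n$, enough to outweigh all other evidence about their endpoints. If two such endpoints are mislabelled together, neither can move back alone.

This work computes the exact effect of such configurations, together with that of a wrong divergence.

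- **A sharp threshold.** Under assumptions (A1)–(A3) below, the algorithm has a threshold $J=1$, where $J$ is a minimum over labelled trees (Theorem 1).
- **A closed form.** In correctly specified homogeneous models with spherical Gaussian attributes, trees with one or two nodes suffice (Proposition 2). For exponential weights, the required degree can approach three times the information-theoretic one (Example 3).
- **An unbounded gap.** For each $k$, there are correctly specified models with arbitrarily large $I$ in which optimal joint moves of $k$ nodes, started from the attributes, never reach the truth (Theorem 2).
- **A repair.** With clipped weights and correct divergences, the algorithm succeeds from every sufficiently accurate start whenever $I>1$ (Theorem 3).

The failures caused by traps with several nodes are proved for two kinds of start: independent label noise, and classification by attributes. We do not analyse the spectral initialisation used in the simulations of [7].

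Section 2 reviews earlier results. Section 3 defines the model and states the threshold. Section 4 treats correctly specified divergences, and Section 5 concludes. Proofs are in the appendices.

**Notations.** We write $[K]=\{1,\dots,K\}$, and whp means with probability tending to one. The *errors* of a labelling $z'$ are the nodes where it differs from the truth $z$. Their number, minimised over permutations of the blocks, is $\mathrm{loss}(z,z')$. The Legendre transform of $F$ is $F^*$, and $d_F(x,\mu)=F(x)-F(\mu)-\langle\nabla F(\mu),x-\mu\rangle$. LDP stands for a large deviation principle at speed $\log n$ whose rate function has compact level sets.

## 2 Related work

### 2.1 Exact recovery with weights and attributes

The threshold of the binary SBM was found in [1] for two symmetric blocks and in [2] in general. Labelled and weighted edges are treated in [15, 16], and arbitrary weights with attributes in [7]. Asadi, Davoodi, Javadi and Parvaresh [3] showed that the criterion of [7] is not necessary for some categorical attributes, and corrected it for binary networks. These thresholds describe the best estimator. They do not say whether iterated likelihood maximisation finds it.

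### 2.2 Guarantees for iterative clustering

Node-wise likelihood maximisation goes back to iterated conditional modes [4]. Related iterations are known to be optimal from a good start in Gaussian mixtures and other discrete models [9, 13], and in binary networks with Gaussian attributes [5]. Bregman hard clustering is rate optimal in exponential family mixtures under regularity conditions [8], a setting without edges. Variational EM was recently shown to reach the Chernoff–Hellinger threshold in general binary SBM [12].

For weighted networks, the optimal procedures of [15, 16] work with discrete labels and controlled likelihood ratios. To our knowledge, no sharp threshold was known for the algorithm of [7], and its failure far above the information-theoretic threshold under the correct likelihood is new.

We borrow three tools. The two-step energy in Appendix A.4 comes from the theory of synchronous threshold networks [10, 14]. Searching for bad nodes in a set of size $n/\log^3 n$ follows [1]. Clipping a log-likelihood ratio is due to Huber [11].

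## 3 Model and exact recovery by Bregman hard clustering

### 3.1 Model definition

Fix $K\ge2$ and a positive probability vector $\pi$. The labels $z_1,\dots,z_n$ are i.i.d. with law $\pi$. Given $z$, all edges and attributes are independent.

Nodes in blocks $a$ and $b$ are joined ($A_{ij}=1$) with probability $\alpha_{ab}\log n/n$, where $\alpha_{ab}=\alpha_{ba}>0$ is fixed. The edge then has a real weight $X_{ij}$ with a fixed law $f_{ab}=f_{ba}$ of mean $\mu_{ab}$. Otherwise $A_{ij}=X_{ij}=0$. Node $i$ has an attribute $Y_i\in\mathbb R^d$.

**(A1)** For $X\sim f_{ab}$, the tail rates $\kappa^\pm_{ab}=\lim_{x\to\infty}-x^{-1}\log\mathbb P(\pm X>x)$ exist in $(0,\infty]$.

**(A2)** In block $a$, $Y_i$ satisfies an LDP with a convex rate function $H_a$ that vanishes at a single point $\nu_a$.

The tail rates are infinite for constant, Gaussian and Poisson weights. The upper one is finite for exponential, Gamma and negative binomial weights. Assumption (A2) covers $N(\nu_a,I_d/\log n)$, a rescaled standard Gaussian with mean of order $\sqrt{\log n}$.

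The *profile* of node $i$ is $\xi_i=((N_c)_c,(\Sigma_c)_c,Y_i)$, where
$$N_c=\frac1{\log n}\sum_{j:z_j=c}A_{ij},\qquad \Sigma_c=\frac1{\log n}\sum_{j:z_j=c}X_{ij}.$$
In block $a$ its rate function is (Lemma 3)
$$R_a(\xi)=\sum_c\Lambda_{ac}^*(N_c,\Sigma_c)+H_a(y),\qquad \Lambda_{ac}(u,v)=\pi_c\alpha_{ac}\big(\mathbb E_{f_{ac}}e^{u+vX}-1\big).$$
This function vanishes only at the typical profile $\bar\xi_a=((\pi_c\alpha_{ac})_c,(\pi_c\alpha_{ac}\mu_{ac})_c,\nu_a)$.

**(A3)** The profiles $\bar\xi_a$ are distinct, and $R_a(\bar\xi_b)<\infty$ for all $a,b$.

### 3.2 The algorithm

Let $F$ and $G$ be strictly convex and continuously differentiable on open convex sets containing the $\mu_{ab}$ and the $\nu_a$, respectively. A *round* transforms $z^{(r)}$ into $z^{(r+1)}$ in two steps.

1. Compute the edge densities $\hat p_{ab}$, mean edge weights $\hat\mu_{ab}$ and mean attributes $\hat\nu_a$ of the blocks of $z^{(r)}$.
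2. Give every node $i$ a label $a$ that minimises $\mathcal L_i(a;z^{(r)})$, where
$$\mathcal L_i(a;z')=\sum_{j\ne i}\Big[d_{\rm KL}(A_{ij},\hat p_{az'_j})+A_{ij}\,d_F(X_{ij},\hat\mu_{az'_j})\Big]+(\log n)\,d_G(Y_i,\hat\nu_a).$$

Here $d_{\rm KL}$ is the Bernoulli Kullback–Leibler divergence, and ties are broken arbitrarily. The terms $F(X_{ij})$ and $G(Y_i)$ do not depend on $a$ and are dropped.

The model is *correctly specified* if two conditions hold:

- The weights have densities $e^{\theta_{ab}x-\psi(\theta_{ab})}$ and $F=\psi^*$, or the network is unweighted.
- The attributes have densities $n^{\langle\eta_a,y\rangle-\phi(\eta_a)}$ and $G=\phi^*$, or are absent.

Both exponential families are assumed regular and minimal. In this case $\mathcal L_i$ is the negative conditional log-likelihood at the estimated parameters, up to a constant.

The rule printed in [7] multiplies the sum over $j$ by $1/2$. This amounts to replacing $G$ by $2G$, so it is also covered.

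### 3.3 Exact recovery threshold of the algorithm

Put $\theta_{ab}=F'(\mu_{ab})$ and define the affine functions
$$\ell_{ab}(x)=\log\alpha_{ab}+F(\mu_{ab})+\theta_{ab}(x-\mu_{ab}),$$
$$m_a(y)=G(\nu_a)+\langle\nabla G(\nu_a),y-\nu_a\rangle-\sum_c\pi_c\alpha_{ac},$$
$$\Gamma_a(\xi)=m_a(y)+\sum_c\big[N_c\,\ell_{ac}(0)+\Sigma_c\,\theta_{ac}\big].$$
A node with correctly labelled neighbours asymptotically chooses the label that maximises $\Gamma_a(\xi_i)$.

A *pattern* is a finite tree $T$ with the following data. Each node $v$ has a true label $a_v$, a wrong label $b_v\ne a_v$ and a profile $\xi_v$. Each edge $uv$ has a value $x_{uv}\in\mathbb R$, which stands for the weight $x_{uv}\log n$. The *cost* of the pattern is
$$\sum_vR_{a_v}(\xi_v)+\sum_{uv}\kappa_{a_ua_v}(x_{uv}),\qquad \kappa_{ab}(x)=\kappa_{ab}^+\max(x,0)+\kappa^-_{ab}\max(-x,0),$$
with $\infty\cdot0=0$. The pattern is a *trap* if
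$$b_v\in\operatorname*{argmax}_{c\in[K]}\Big\{\Gamma_c(\xi_v)+\sum_{u\sim v}\theta_{cb_u}x_{uv}\Big\}\quad\text{for every }v\in T. \tag{1}$$
Let $J$ be the infimum of the costs of all traps, and $J_1\ge J$ the infimum over traps with one node.

A start $z^{(0)}$ is *noisy* if each true label is replaced with probability $q_n$ by a uniformly chosen wrong one, independently of everything else. We require $q_n\to0$ and $q_n=n^{-o(1)}$.

**Theorem 1.** *Assume (A1)–(A3).*

*(i) If $J<1$ and the start is noisy, then for every $\epsilon>0$, whp $\mathrm{loss}(z,z^{(r)})\ge n^{1-J-\epsilon}$ for all $r\ge0$. If $J_1<1$, then whp $z$ is not even a fixed point of the algorithm.*

*(ii) If $J>1$, there are constants $\zeta,r_0>0$ such that the following holds whp. For every start with loss at most $\zeta n$, and every $r\ge r_0\log n$, we have $\mathrm{loss}(z,z^{(r)})=0$.*

The start in (ii) may depend on the data in any way. Appendix A contains the proof. For (i), a pattern of cost $\chi<1$ appears about $n^{1-\chi}$ times, and most copies stay shielded from all other errors. For (ii), we split an arbitrary error set into nearly isolated trees by choosing a suitable scale of weights. None of them is a trap, and this forces an energy to grow in proportion to the number of errors.

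The one-node term has a Chernoff form. Define
$$C_{ab}(t)=\sum_c\pi_c\alpha_{ac}\Big(1-\mathbb E_{f_{ac}}e^{t(\ell_{bc}-\ell_{ac})(X)}\Big)+\inf_y\big\{H_a(y)+t(m_a-m_b)(y)\big\}.$$

**Proposition 1.** *Under (A1)–(A3), $J_1=\min_{a\ne b}\sup_{t\ge0}C_{ab}(t)$. If all tail rates are infinite, then $J=J_1$. If the model is correctly specified, then $J_1=I$.*

Thus the correctly specified algorithm reaches the Chernoff–Hellinger threshold for binary, Gaussian and Poisson weights. The next two examples have two equally likely blocks, with $\alpha_{ab}=\alpha$ inside blocks and $\beta$ across.

**Example 1 (Halving the network term).** Take an unweighted network, attributes $N(\nu_a,I_d/\log n)$ with $\Delta=\|\nu_1-\nu_2\|$, and the rule as printed in [7]. Then
$$J=J_1=\max_{t\ge0}\Big\{\tfrac12\big(\alpha+\beta-\alpha^t\beta^{1-t}-\alpha^{1-t}\beta^t\big)+t(1-2t)\Delta^2\Big\}.$$
The two summands peak at $t=1/2$ and $t=1/4$, and their maxima add up to $I$. Hence $J<I$ whenever $\alpha\ne\beta$ and $\Delta>0$.

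**Example 2 (A wrong divergence).** Take no attributes, weights $N(\delta s,s^2)$ inside blocks and $N(-\delta s,s^2)$ across, and $F(x)=x^2/2$. With $u=ts^2$,
$$C_{12}(t)=\tfrac12\Big[\alpha+\beta-\big(\alpha^t\beta^{1-t}+\alpha^{1-t}\beta^t\big)e^{-2\delta^2u(1-u)}\Big].$$
This is positive only for $u$ bounded independently of $s$. As $s\to\infty$, we get $J\to\frac12(\alpha+\beta)(1-e^{-\delta^2/2})$, which vanishes with $\delta$. Meanwhile $I\ge\frac12(\sqrt\alpha-\sqrt\beta)^2$. A wrong divergence can therefore cost an arbitrary factor.

## 4 Correct divergences and weights with exponential tails

### 4.1 Homogeneous models

Suppose that the model is correctly specified and $\pi$ is uniform. Let $\alpha_{ab}f_{ab}$ equal $\lambda_{\rm in}=\alpha f_{\rm in}$ for $a=b$, and $\lambda_{\rm out}=\beta f_{\rm out}$ otherwise. Let the attributes be $N(\nu_a,I_d/\log n)$, with $\Delta=\min_{a\ne b}\|\nu_a-\nu_b\|\ge0$. Put
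$$C(t)=\frac1K\Big[\alpha+\beta-\int\lambda_{\rm in}^{1-t}\lambda_{\rm out}^{t}-\int\lambda_{\rm in}^{t}\lambda_{\rm out}^{1-t}\Big]+\frac{t(1-t)\Delta^2}2,$$
so that $I=C(1/2)$.

Assume $f_{\rm in}\ne f_{\rm out}$. After changing the sign of the weights if needed, $\sigma=\theta_{\rm in}-\theta_{\rm out}$ is positive. The relevant tail rate of the log-likelihood ratio of an edge is
$$\tau=\min(\kappa^+_{\rm in},\kappa^-_{\rm out})/\sigma .$$

**Proposition 2.** *In this model, under (A1),*
$$J=\min\Big\{C(1/2),\ 2\,C\big(\tfrac12\min(\tau,1)\big)\Big\}.$$

A pair of nodes pays the Chernoff exponent twice, but at an order limited by the tail of the edge joining them.

**Example 3 (Exponential weights).** Take $K=2$, $\alpha=\beta$ and $\Delta=0$. Let the weights be exponential, with mean $\rho>2$ inside blocks and mean $1$ across. Then $\tau=1/(\rho-1)$. With $t=\tau/2$,
$$I=\alpha\Big(1-\frac{2\sqrt\rho}{1+\rho}\Big),\qquad J=\min\Big\{I,\ \alpha\Big(2-\frac23\rho^t-\frac{\rho^{1-t}}{\rho-1/2}\Big)\Big\}.$$
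For $\rho=100$, the information-theoretic threshold is $\alpha\approx1.25$ and that of the algorithm is $\alpha\approx2.98$. As $\rho\to\infty$, $J/I\to1/3$.

### 4.2 An unbounded gap

One may try to escape traps by moving several nodes together. A *$k$-move* estimates the parameters from the current labelling and selects at most $k$ nodes in any way. It then relabels them to maximise the likelihood, with the parameters and all other labels fixed.

**Theorem 2.** *For every integer $k\ge1$ and every $I_0>0$, there is a correctly specified two-block model, with Gamma weights and scalar Gaussian attributes, such that $I>I_0$, $J<1/2$, and the following holds whp. The start that labels nodes by the signs of their attributes has $o(n)$ errors. Yet every labelling reached from it by rounds and $k$-moves has loss at least $\sqrt n$.*

### 4.3 Clipping the weights

The *clipped algorithm* projects each weight onto $[-\sqrt{\log n},\sqrt{\log n}]$ in step 2.

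**Theorem 3.** *Under (A1)–(A3), the conclusion of Theorem 1(ii) holds for the clipped algorithm whenever $J_1>1$. In a correctly specified model, it therefore holds whenever $I>1$.*

In particular, for $I_0\ge1$, the clipped algorithm succeeds in the model of Theorem 2 from the same start.

## 5 Conclusion

Under (A1)–(A3), the threshold of Bregman hard clustering as a refinement procedure is the cost of the cheapest trap. One-node traps account for wrong divergences. Larger traps require weights with exponential tails, and they can defeat the correct likelihood arbitrarily far above the information-theoretic threshold. Clipping removes them.

Two questions remain open: whether a tree with three or more nodes can be strictly cheapest in a non-homogeneous model, and which traps a spectral start falls into.

## A Establishing the threshold of the algorithm

Section A.1 controls the network and the spread of errors. Section A.2 gives the large deviation estimates. Sections A.3 and A.4 prove the two parts of Theorem 1.

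**Notations.** The limiting score of label $a$ at node $i$ is
$$g_i(a;z')=m_a(Y_i)+\frac1{\log n}\sum_jA_{ij}\,\ell_{az'_j}(X_{ij}),$$
so that $g_i(a;z)=\Gamma_a(\xi_i)$. The *margin* of $i$ under $z'$ is $g_i(z_i;z')-\max_{a\ne z_i}g_i(a;z')$.

For $a\ne b$, direct computation gives
$$(\Gamma_b-\Gamma_a)(\bar\xi_b)=d_G(\nu_b,\nu_a)+\sum_c\pi_c\Big[\alpha_{bc}\log\frac{\alpha_{bc}}{\alpha_{ac}}-\alpha_{bc}+\alpha_{ac}+\alpha_{bc}\,d_F(\mu_{bc},\mu_{ac})\Big].$$
This is positive by (A3). Let $\gamma>0$ be its minimum over $a\ne b$.

The *size* of a pair is $w_{ij}=A_{ij}(1+|X_{ij}|)/\log n$. Write $w(i,S)=\sum_{j\in S}w_{ij}$, and let $w(S)$ be the total size of the edges inside $S$. Since the $\ell_{ab}$ are affine, there is a constant $L\ge1$ with the following property. Relabelling or deleting the nodes of $S$ changes each difference $g_i(a;\cdot)-g_i(b;\cdot)$ by at most $L\,w(i,S)$.

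### A.1 Preliminaries on the network

**Lemma 1.** *There is a constant $M\ge1$, and for each $\epsilon>0$ there are constants $\zeta,c,D>0$, such that each of the following holds whp.*

*(a) $w(i,[n])\le M$ and $\|Y_i\|\le M$ for all $i$.*

*(b) Every set with $n^{1-c}\le|S|\le\zeta n$ has $w(S)\le\epsilon|S|$. Every smaller set spans at most $D|S|$ edges.*

*(c) For any fixed $\delta\in(0,1]$, the edges of size greater than $\delta$ form a forest whose trees have at most $M/\delta$ nodes.*

*(d) Suppose that the parameters are estimated from any labelling with at most $\zeta n$ errors, and that $z'$ has at most $\zeta n$ errors. Then, for all $i,a,b$,*
$$\Big|\frac{\mathcal L_i(b;z')-\mathcal L_i(a;z')}{\log n}-\big(g_i(a;z')-g_i(b;z')\big)\Big|\le\epsilon .$$

*Proof.* Condition on $z$. By (A1), there is $s>0$ with $\mathbb E e^{s|X|}<\infty$ under every $f_{ab}$. Hence, for a constant $c_1$,
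$$\mathbb E\,n^{sw_{ij}}\le n^{c_1/n},\qquad \mathbb P(w_{ij}>\delta)\le c_1n^{-1-s\delta}\log n. \tag{2}$$

(a) Markov's inequality gives $\mathbb P(w(i,[n])>M)\le n^{c_1-sM}$. By (A2), $\mathbb P(\|Y_i\|>M)\le n^{-2}$ for large $M$. Take a union bound.

(b) The probability that some $m$-set has $w(S)>\epsilon m$ is at most
$$\binom nm n^{c_1m^2/n-s\epsilon m}\le\big(e\,n^{c+c_1\zeta-s\epsilon}\big)^m$$
when $n^{1-c}\le m\le\zeta n$. These bounds sum to $o(1)$ for small $c$ and $\zeta$.

For $m<n^{1-c}$, let $p$ be the largest edge probability and $D=\lceil3/c\rceil$. The probability that some $m$-set spans $Dm$ edges is at most $[n(emp/D)^D]^m\le n^{-m}$.

(c) By (2), the expected number of trees made of $k$ such edges is $O(n^{1-ks\delta}\log^kn)$. It vanishes for $k>1/(s\delta)$. The expected number of cycles of any fixed length made of such edges also vanishes. Take $M\ge1+1/s$.

(d) When computed from $z$, the block proportions, $n\hat p/\log n$, $\hat\mu$ and $\hat\nu$ converge in probability to $\pi,\alpha,\mu,\nu$. For $\hat\nu$, this uses (A2) and (a). By (a), relabelling $\zeta n$ nodes changes these quantities by $O(\zeta)$.

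Write $\hat\alpha=n\hat p/\log n$. Apart from a term independent of $a$,
$$\sum_jd_{\rm KL}(A_{ij},\hat p_{az'_j})=-\sum_jA_{ij}\log\hat\alpha_{az'_j}+\Big(\sum_c\pi_c\alpha_{ac}+O(\zeta)+o(1)\Big)\log n .$$
The claim follows from (a) and the continuity of $F,F',G,\nabla G$. ∎

Call a node *weak* if its margin under $z$ is below $\gamma/2$, or if it has an edge of size greater than $(\log n)^{-1/2}$. By the law of large numbers and (2), a node is weak with probability $o(1)$. So whp there are $o(n)$ weak nodes.

To form the *closure* $\mathrm{cl}(S)$, begin with the set $W$ consisting of $S$ and the weak nodes. Then repeatedly add any node with $w(i,W)>\gamma/(4L)$.

**Lemma 2.** *There is $\zeta_0>0$ such that whp $|\mathrm{cl}(S)|\le2|S|+o(n)$, uniformly over $|S|\le\zeta_0n$. If all but a bounded number of the errors of $z'$ lie in $\mathrm{cl}(S)$, then each node outside $\mathrm{cl}(S)$ has margin at least $\gamma/5$ under $z'$, for large $n$.*

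*Proof.* The construction is monotone, so we may enlarge the initial set to a size $m=|S|+o(n)$ with $m\ge n/\log n$. If $m$ more nodes were added, we would obtain a set of $2m$ nodes with total size above $m\gamma/(4L)$. This contradicts Lemma 1(b) with $\epsilon=\gamma/(8L)$.

A node outside the closure has margin at least $\gamma/2$ under $z$. It loses at most $\gamma/4$ to errors in the closure, and $o(1)$ to the remaining ones. ∎

### A.2 Asymptotic study of profiles and traps

We use Cramér's theorem [6, Corollary 6.1.6]. It states that averages of $m$ i.i.d. vectors, whose log-moment generating function $\Lambda$ is finite near $0$, satisfy a large deviation principle at speed $m$ with good rate function $\Lambda^*$.

**Lemma 3.** *If $X\sim f_{ab}$, then $X/\log n$ satisfies an LDP with rate $\kappa_{ab}(\cdot)$.*

*Compute the profile $\xi$ of a node of block $a$ from its edges to a fixed set containing $(\pi_c+o(1))n$ nodes of each block $c$. Then $\xi$ satisfies an LDP with rate $R_a$. Moreover, for every open set $O$ and every $\epsilon>0$, there is a constant $B$ such that, for large $n$,*
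$$\mathbb P\big(\xi\in O\text{ and all these edges have }|X_{ij}|\le B\big)\ge n^{-\inf_OR_a-\epsilon}.$$

*Proof.* The first claim follows from (A1) by subtracting tail probabilities.

The number of edges to block $c$ is binomial. Compare it with a Poisson variable of mean $\pi_c\alpha_{ac}\lceil\log n\rceil$. For fixed $m$, their point probabilities up to $m\log n$ agree within factors $n^{o(1)}$. For large $m$, each exceeds $m\log n$ with probability at most $n^{-m}$. We may therefore use the Poisson variable.

The edge count and the weight sum then form a sum of $\lceil\log n\rceil$ i.i.d. vectors with log-moment generating function $\Lambda_{ac}$. Cramér's theorem and independence give the LDP.

Forbidding weights outside $[-B,B]$ gives the same lower bound with $\Lambda_{ac}$ replaced by
$$\Lambda^B_{ac}(u,v)=\pi_c\alpha_{ac}\big(\mathbb E[e^{u+vX};|X|\le B]-1\big).$$
These functions increase to $\Lambda_{ac}$. Thus $(\Lambda^B_{ac})^*$ decreases to a convex function whose Legendre transform is $\Lambda_{ac}$. By the Fenchel–Moreau theorem, the lower semicontinuous envelope of this limit is $\Lambda^*_{ac}$. Infima over open sets therefore converge. ∎

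An *$\epsilon$-trap* is a pattern in which each $b_v$ is within $\epsilon$ of the maximum in (1). A trap is *strict* if each $b_v$ is the unique maximiser.

**Lemma 4.** *The infimum of the costs of $\epsilon$-traps tends to $J$ as $\epsilon\downarrow0$. The infimum of the costs of strict traps equals $J$.*

*Proof.* By (A3), $J\le R_1(\bar\xi_2)<\infty$. Let $\epsilon\le\gamma/2$. At each node of an $\epsilon$-trap, one of $\|\xi_v-\bar\xi_{a_v}\|$ and $\sum_{u\sim v}|x_{uv}|$ exceeds a positive constant, since otherwise $a_v$ would beat $b_v$ by more than $\gamma/2$. The cost is thus at least a positive constant times $|T|$.

Only finitely many labelled trees can therefore have cost at most $J+1$. On each, the cost has compact level sets and the constraints are closed. Passing to a convergent subsequence proves the first claim.

On any labelled tree, the choice $\xi_v=\bar\xi_{b_v}$ and $x_{uv}=0$ is a strict trap of finite cost. Mix any trap with a small multiple of this one. The result is strict because the scores are affine. Its cost exceeds the original by an arbitrarily small amount, because the cost is convex. ∎

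### A.3 Impossibility of exact recovery

**Lemma 5.** *Fix a pattern of cost $\chi<1$ and $0<\epsilon<1-\chi$. Suppose that one of the following holds:*

- *the start is noisy;*
- *the $\nu_a$ are distinct, the start assigns each node to the $\nu_a$ nearest to its attribute, and the attribute part of each $\xi_v$ is $\nu_{b_v}$.*

*Then whp the network contains at least $n^{1-\chi-\epsilon}$ disjoint copies of $T$. Each comes with a set $W$ of $o(n)$ other nodes such that:*

*(a) $z_v=a_v$ and $z^{(0)}_v=b_v$ on the copy, and all other errors of the start lie in $W$.*

*(b) If all but a bounded number of the errors of $z'$ lie in $W$ or in the copy, then every node outside these two sets has margin at least $\gamma/5$. Moreover, for $v$ in the copy and all $c$,*
$$\Big|g_v(c;z')-\Gamma_c(\xi_v)-\sum_{u\sim v}\theta_{cz'_u}x_{uv}\Big|\le\epsilon. \tag{3}$$

*Proof.* Let $k=|T|$. Let $U$ consist of the first $\lfloor n/\log^3n\rfloor$ nodes, and $V$ of the others. Condition on labels in $V$ with proportions $\pi+o(1)$. Fix a small $\epsilon'>0$.

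*Step 1: many copies.* For a tuple $\mathbf v$ of distinct nodes of $U$ indexed by $T$, let $E'_{\mathbf v}$ be the event that:

- its true and initial labels are $a_v$ and $b_v$;
- it induces exactly the edges of $T$, with $|X_{uv}/\log n-x_{uv}|<\epsilon'$;
- its profiles, computed from edges to $V$, are within $\epsilon'$ of the $\xi_v$, and those edges have weights in $[-B,B]$.

The condition on the initial labels has probability $n^{-o(1)}$ for a noisy start. For the other start, it follows from the condition on the profiles. By Lemma 3, for large $B$,
$$\mathbb P(E'_{\mathbf v})\ge n^{-(k-1)-\chi-\epsilon/2}.$$

Let $E_{\mathbf v}$ add the condition that $\mathbf v$ has no edge to the rest of $U$. This changes the probability by a factor $1-o(1)$. So the number $Z$ of tuples satisfying $E_{\mathbf v}$ has $\mathbb EZ\ge n^{1-\chi-\epsilon/2-o(1)}$.

Such tuples are connected components of the network on $U$. Two of them therefore have equal or disjoint node sets. For disjoint tuples, the events $E'_{\mathbf v}$ are independent. Hence
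$$\mathbb EZ^2\le k!\,\mathbb EZ+(1+o(1))(\mathbb EZ)^2,$$
and whp $Z\ge\mathbb EZ/2$.

*Step 2: shielding.* Let $W_{\mathbf v}$ be the closure of the initial errors in the network with $\mathbf v$ deleted. This deletion affects the weakness of $O(\log n)$ nodes and preserves Lemma 1(b). Both starts have $o(n)$ errors whp. By the proof of Lemma 2, there is a deterministic $\zeta_n\to0$ such that whp $|W_{\mathbf v}|\le\zeta_nn$ for all $\mathbf v$.

Fix $\mathbf v$. Reveal everything except the endpoints in $V$ of the edges leaving $\mathbf v$, including the weights of these edges and the blocks of their endpoints. This determines $E_{\mathbf v}$ and $W_{\mathbf v}$. Each endpoint is still uniform among the nodes of $V$ in its block.

On $E_{\mathbf v}$, these edges have bounded total size. If also $|W_{\mathbf v}|\le\zeta_nn$, Markov's inequality shows that $w(v,W_{\mathbf v})\le\epsilon'$ for all $v\in\mathbf v$, except with probability $O(\zeta_n)$. Thus whp only $o(\mathbb EZ)$ tuples violate this bound. Discarding them leaves enough disjoint copies.

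*Step 3: conclusion.* Take $W=W_{\mathbf v}$. Part (a) holds by construction. Each edge leaving the copy has size $o(1)$, so the margin bound follows as in Lemma 2. The left side of (3) is $O(\epsilon')+o(1)$, with a constant independent of $B$. Choose $\epsilon'$ small. ∎

*Proof of Theorem 1(i).* We may assume $\epsilon<1-J$. By Lemma 4, there is a strict trap of cost below $J+\epsilon/2$. Apply Lemmas 5 and 1(d) with a tolerance that is small compared with $\epsilon$, with $\gamma$, and with the gaps in (1).

Fix a copy. Suppose that $z^{(r)}$ equals $b$ on it and has all its other errors in $W$. By Lemma 5(b), the same holds for $z^{(r+1)}$. By induction, every copy stays mislabelled forever. The number of errors remains $o(n)$, so it equals the loss.

If $J_1<1$, the mixing argument of Lemma 4 gives a strict one-node trap of cost below $1$. Lemma 5 provides a copy. By (3) with $z'=z$, a round started at $z$ mislabels it. ∎

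### A.4 Possibility of exact recovery

Assume $J>1$. By Lemma 4, fix $\epsilon_0>0$ such that all $\epsilon_0$-traps cost at least some $J'>1$.

A subtree $T$ of the network, with a choice of wrong labels, defines a pattern. Take $a_v=z_v$ and $x_{uv}=X_{uv}/\log n$, and compute $\xi_v$ from the edges to nodes outside $T$.

**Lemma 6.** *For each fixed $k$, whp no subtree with at most $k$ nodes defines an $\epsilon_0$-trap.*

*Proof.* Condition on $z$ with block proportions $\pi+o(1)$. There are $O(n^m)$ labelled trees on $m\le k$ nodes, and each is present with probability $O((\log n/n)^{m-1})$. Given its presence, its weights and profiles are independent. The $\epsilon_0$-traps form a closed set, which has probability at most $n^{-J'+o(1)}$ by Lemma 3. The expected number is therefore at most $n^{1-J'+o(1)}$. ∎

Define the *regret*
$$\mathrm{reg}_i(z',z'')=\max_ag_i(a;z'')-g_i(z'_i;z'')\ge0 .$$
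The next lemma passes from bounded trees to arbitrary error sets.

**Lemma 7.** *There are $\zeta_1,c_0>0$ such that the following holds whp. For all labellings $z',z''$ with error sets $S',S''$ whose union $S$ has at most $\zeta_1n$ nodes,*
$$\sum_{i\in S'}\mathrm{reg}_i(z',z'')+\sum_{i\in S''}\mathrm{reg}_i(z'',z')\ge c_0|S|.$$

*Proof.* Put $\epsilon_1=\epsilon_0/(24LM)$. Take $\zeta_1,c,D$ from Lemma 1(b) for $\epsilon_1$, and let $m=\lceil2D/\epsilon_1\rceil$. We use Lemma 1(c) for $\delta\in\{1,1/2,\dots,2^{-m}\}$, and Lemma 6 with $k=\lceil M2^m\rceil$.

*Step 1: a scale.* We claim that, for one of these values of $\delta$, the edges inside $S$ of size at most $\delta$ have total size at most $\epsilon_1\delta|S|$.

If $|S|\ge n^{1-c}$, take $\delta=1$. Otherwise $S$ spans at most $D|S|$ edges. Summing a geometric series for each edge gives
$$\sum_{j=1}^m2^j\sum_{e\subset S}w_e\,1(w_e\le2^{-j})\le2D|S|.$$
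One of the $m$ terms is at most $\epsilon_1|S|$, which proves the claim. Call an edge *heavy* if its size exceeds this $\delta$, and *light* otherwise.

*Step 2: nearly isolated trees.* Form a bipartite graph on $(S'\times\{1\})\cup(S''\times\{2\})$, joining $(i,1)$ to $(j,2)$ when $ij$ is heavy. The heavy edges form a forest, which has no odd closed walk. So $(i,1)$ and $(i,2)$ are never connected, and each component projects injectively onto a tree with at most $M/\delta$ nodes. There are at least $\delta|S|/M$ components.

The *load* of a vertex is the total size of the light edges from its node into $S$. The loads sum to at most $4\epsilon_1\delta|S|$. Hence at most $\delta|S|/(2M)$ vertices have load above $\epsilon_0/(3L)$. At least $\delta|S|/(2M)$ components contain no such vertex.

*Step 3: regret in each tree.* Let $T$ be one of these components. Set $b_v=z'_v$ for $(v,1)\in T$ and $b_v=z''_v$ for $(v,2)\in T$.

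For $(v,1)\in T$, compare $g_v(\cdot\,;z'')$ with the scores in (1). The tree edges contribute the same up to $o(1)$. Edges to nodes outside both $T$ and $S''$ contribute exactly the same. Every remaining edge goes into $S$ and is light, because a heavy one would close a cycle or enlarge the component.

The score differences thus agree within $\epsilon_0/3+o(1)$. The same holds for $(v,2)\in T$, with $z'$ in place of $z''$. Since $T$ is not an $\epsilon_0$-trap, one of its vertices has regret at least $\epsilon_0/2$. The lemma follows with $c_0=\epsilon_02^{-m}/(4M)$. ∎

*Proof of Theorem 1(ii).* Permute the block names so that the start has at most $\zeta n$ errors. Let $S_r$ be the error set of $z^{(r)}$, and apply Lemma 1(d) with $\epsilon=\min(c_0,\gamma)/6$.

For small $\zeta$, Lemma 2 and induction give $S_r\subset\mathrm{cl}(S_0)$ for all $r$. This closure is small enough for Lemmas 1(d) and 7 to apply. In particular, $\mathrm{reg}_i(z^{(r+1)},z^{(r)})\le\epsilon$ for all $i$ and $r$.

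Consider the energy
$$\Phi(z',z'')=\sum_i\big[g_i(z'_i;z'')+m_{z''_i}(Y_i)\big].$$
It is symmetric in its two arguments because $\ell_{ab}=\ell_{ba}$. Put $\Phi_r=\Phi(z^{(r-1)},z^{(r)})$ and $n_r=|S_{r-1}\cup S_r|$. Symmetry and Lemma 7 give
$$\begin{aligned}\Phi_{r+1}-\Phi_r&=\sum_{i\in S_{r-1}\cup S_{r+1}}\Big[\mathrm{reg}_i(z^{(r-1)},z^{(r)})-\mathrm{reg}_i(z^{(r+1)},z^{(r)})\Big]\\&\ge(c_0-2\epsilon)\,n_r-\epsilon\,n_{r+1}.\end{aligned}$$

For fixed $n$, both $\Phi_r$ and $n_r$ are bounded. Summing the inequality shows that $\sum_rn_r<\infty$, so eventually $z^{(r)}=z$. Summing from $r$ onwards then yields
$$\frac{c_0}2\sum_{u\ge r}n_u\le\Phi(z,z)-\Phi_r=O(n_r),$$
where the last bound follows from Lemma 1(a).

Thus $\sum_{u\ge r}n_u\le c_2n_r$ for a constant $c_2>1$. These tail sums start at no more than $c_2n$ and shrink by a factor $1-1/c_2$ in each round. They vanish after $O(\log n)$ rounds. ∎

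## B Proofs of the remaining results

### B.1 Proof of Proposition 1

If $\Gamma_b(\xi)\ge\Gamma_a(\xi)$ for some $b\ne a$, then a label other than $a$ maximises the score. Hence
$$J_1=\min_{a\ne b}\inf\{R_a(\xi):\Gamma_b(\xi)\ge\Gamma_a(\xi)\}.$$
Legendre duality gives
$$C_{ab}(t)=\inf_\xi\big\{R_a(\xi)+t(\Gamma_a-\Gamma_b)(\xi)\big\}. \tag{4}$$
The point $\bar\xi_b$ is strictly feasible and has finite cost. Lagrange duality then gives the formula for $J_1$.

If all tail rates are infinite, a trap of finite cost has all $x_{uv}=0$. Each of its nodes is a trap by itself, so $J=J_1$.

Under correct specification, $\ell_{bc}-\ell_{ac}=\log\big(\alpha_{bc}f_{bc}/(\alpha_{ac}f_{ac})\big)$ and $H_a=d_{\phi^*}(\cdot,\nu_a)$. Therefore
$$\begin{aligned}C_{ab}(t)={}&\sum_c\pi_c\Big[(1-t)\alpha_{ac}+t\alpha_{bc}-\int(\alpha_{ac}f_{ac})^{1-t}(\alpha_{bc}f_{bc})^t\Big]\\&+(1-t)\phi(\eta_a)+t\phi(\eta_b)-\phi\big((1-t)\eta_a+t\eta_b\big).\end{aligned}$$
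On $[0,1]$ this is the normalised Chernoff coefficient of [7], and $I=\min_{a\ne b}\max_{t\in[0,1]}C_{ab}(t)$ by definition. The function is concave and vanishes at $0$ and $1$, so $t>1$ does not increase the supremum. ∎

### B.2 Proof of Proposition 2

Put $t=\min(\tau,1)/2$. We know that $J_1=C(1/2)$.

*Lower bound.* Comparing $b_v$ with $a_v$ in (1) gives
$$(\Gamma_{a_v}-\Gamma_{b_v})(\xi_v)\le\sum_{u\sim v}\sigma x_{uv}\big[1(b_u=b_v)-1(b_u=a_v)\big].$$
A summand can be positive in two ways.

- If $x_{uv}>0$, the edge costs at least $\kappa^+_{\rm in}x_{uv}$. Indeed $\kappa^+_{\rm out}\ge\kappa^+_{\rm in}$, because $f_{\rm out}/f_{\rm in}$ is decreasing.
- If $x_{uv}<0$ and $b_u=a_v$, then $a_u\ne a_v$, and the edge costs $\kappa^-_{\rm out}|x_{uv}|$.

In both cases, $t$ times the summand is at most half the cost of the edge. Summing over $v$ and using (4), the trap costs at least
$$\sum_v\big[R_{a_v}(\xi_v)+t(\Gamma_{a_v}-\Gamma_{b_v})(\xi_v)\big]\ge|T|\,C(t).$$
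So a trap with two or more nodes costs at least $2C(t)$. This settles the case $\tau\ge1$.

*Upper bound for $\tau<1$.* Choose $a\ne b$ with $\|\nu_a-\nu_b\|=\Delta$, so that $C_{ab}=C$. Let $\xi$ be the mean profile of a node with edge intensities $K^{-1}(\alpha_{ac}f_{ac})^{1-t}(\alpha_{bc}f_{bc})^t$ and attribute $y=(1-t)\nu_a+t\nu_b$. This exponential tilt attains the infimum in (4). Thus
$$(\Gamma_a-\Gamma_b)(\xi)=C'(t)\ge0,\qquad R_a(\xi)=C(t)-tC'(t).$$

For a third label $c$, we have $\Gamma_b(\xi)\ge\Gamma_c(\xi)$. To see this, put $h=\log(\lambda_{\rm in}/\lambda_{\rm out})$. The network part of the difference is $K^{-1}\int h(e^{th}-1)\lambda_{\rm out}\ge0$. For the attribute part, $\|y-\nu_c\|\ge(1-t)\Delta=\|y-\nu_b\|$.

If $\tau\sigma=\kappa^+_{\rm in}$, take two nodes with true label $a$, wrong label $b$ and profile $\xi$. Join them with $x=C'(t)/\sigma$.

Otherwise, take one such node, and one with the roles of $a$ and $b$ exchanged. Join them with $x=-C'(t)/\sigma$.

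Either pattern is a trap of cost $2C(t)-2tC'(t)+\tau C'(t)=2C(t)$. ∎

### B.3 Proof of Theorem 2

Take two equally likely blocks with $\alpha=\beta=2I_0$ and attribute means $\pm\Delta/2$. Let the weights be Gamma with shape $s$, with scale $\rho>1$ inside blocks and scale $1$ across. Choose $s,\Delta>0$ so small that
$$k(k+1)\alpha s+(k+1)\Delta^2<1 .$$
Then choose $\rho$ so large that
$$I\ge\alpha\Big[1-\Big(\frac{2\sqrt\rho}{1+\rho}\Big)^s\Big]>I_0 .$$
Here $\sigma=1-1/\rho$ and $\kappa^+_{\rm in}=1/\rho$. The network contributes $\gamma_X=\alpha\sigma s(\rho-1)/2$ to a typical margin.

Let $T$ be a path with $k+1$ nodes, all with true label $1$ and wrong label $2$. Give each node the network part of $\bar\xi_1$ and the attribute $\nu_2$, at cost $\Delta^2/2$. Give each edge the value $x=(k+1)\gamma_X/\sigma$, at cost at most $(k+1)\alpha s/2$. This is a strict trap of cost below $1/2$.

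Apply Lemmas 5 and 1(d) with a small $\epsilon$. We obtain at least $\sqrt n$ copies. Fix one, and suppose that the current labelling equals $2$ on it and has all its other errors in $W$. A round preserves this property, as in Section A.3. It remains to consider a $k$-move.

After the move, each selected node has an optimal label given all the others. At most $k$ errors lie outside $W$ and the copy, so Lemma 5(b) applies and shows that there are none.

Suppose that the move gives label $1$ to a nonempty set $Q$ of nodes of the path. Since $|Q|\le k$, some edge of the path leaves $Q$. Return the nodes of $Q$ to label $2$ one at a time. The contributions of the edges inside $Q$ cancel. By (3) and Lemma 1(d), the log-likelihood divided by $\log n$ increases by at least
$$\sigma x-k\gamma_X-3k\epsilon=\gamma_X-3k\epsilon>0 .$$
This contradicts the optimality of the move. Every copy therefore remains mislabelled. The number of errors stays $o(n)$, so the loss is at least $\sqrt n$. ∎

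### B.4 Proof of Theorem 3

Define $g_i$ and $w_{ij}$ with the clipped weights $\bar X_{ij}$. Lemmas 1 and 2 still hold, since sizes only decrease and whp $o(n)$ nodes have a clipped edge. The energy remains symmetric. It therefore suffices to prove Lemma 7 in this setting.

For $a\ne b$, choose $t>0$ with $C_{ab}(t)>1$. Since $\bar X$ lies between $0$ and $X$, dominated convergence gives
$$\mathbb E\,e^{t(\ell_{bc}-\ell_{ac})(\bar X)}\to\mathbb E\,e^{t(\ell_{bc}-\ell_{ac})(X)} .$$
Cover $\{\|y\|\le M\}$ by small balls and apply the upper bound in (A2) to each. For a node of block $a$, this yields
$$\mathbb E\big[n^{t(g_i(b;z)-g_i(a;z))};\ \|Y_i\|\le M\big]\le n^{-C_{ab}(t)+o(1)} .$$
By Markov's inequality and a union bound, there is $\epsilon_0>0$ such that whp every node has margin at least $\epsilon_0$ under $z$.

Every clipped edge has size $o(1)$. The two parts of Lemma 1(b) thus give $w(S)\le\epsilon_0|S|/(8L)$ for all $|S|\le\zeta_1n$, with a suitable $\zeta_1>0$. At least half of the nodes of $S$ then have $w(i,S)\le\epsilon_0/(2L)$. Each of them contributes a regret of at least $\epsilon_0/2$.

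Lemma 7 therefore holds with $c_0=\epsilon_0/4$, and the proof of Theorem 1(ii) applies unchanged. ∎
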